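\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\DSP}{\Delta_{\mathrm{SP}}}
\newcommand{\wmin}{w_{\min}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\avg}{\frac1b\sum_{a\in B}}

\title{Optimal Rates for Private Post-Processing in Fair Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the cost of enforcing statistical parity on a regressor under pure differential privacy. For a fixed number of equally likely groups, the algorithm of Xian, Li, Kamath and Zhao (2024) bounds the fair excess risk and the fairness violation by $\widetilde O(n^{-1/3}+(n\varepsilon)^{-1/2})$. We show that the optimal rate is $\Theta(n^{-1/2}+\ln^2(n\varepsilon)/(n\varepsilon))$, logarithms included. Our algorithm builds private confidence bands for the output distributions and moves a prediction only as far as the bands show to be necessary. As a result, neither sampling error nor privacy noise appears in its risk bound. We also prove a lower bound for all private algorithms. For equally likely groups it matches the upper bound up to universal constants, jointly in the sample size, privacy budget, number of groups, failure probability and fairness tolerance.
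\end{abstract}

\section{Introduction}

A model that scores loan applicants or patients may treat demographic groups differently, and the records needed to detect and correct the difference are sensitive. Post-processing offers a convenient way to address both problems. The model is left as it is, and a correction to its outputs is learned from unlabeled data under differential privacy.

\citet{xian2024} gave such an algorithm for regression under statistical parity. It estimates the output distribution of each group by a noisy histogram with $k$ bins, and transports the histograms toward their Wasserstein barycenter. Its guarantee has a bias of order $1/k$ and a variance of order $\sqrt{k/n}+k/(n\varepsilon)$, which balance at $n^{-1/3}+(n\varepsilon)^{-1/2}$. To our knowledge this is the best guarantee available for the problem, and no matching lower bound is known.

In this paper we improve both their risk bound and their fairness bound for every $k$, and we show that the new rates are optimal. We first solve the approximately fair regression problem in closed form: each prediction is clipped to an interval determined by its rank within its group. Given confidence bands for the distributions, we can then clip to an interval that contains the ideal one. This removes the estimation error from the risk bound altogether, and leaves a fairness violation of order $n^{-1/2}+\ln^2k/(n\varepsilon)$. Conversely, we show that any accurate and fair regressor reveals one-sided confidence bands for the distributions, and we bound how narrow such bands can be under privacy.

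\paragraph{Paper Organization.}
Section~\ref{sec:prelim} fixes notation and recalls the earlier guarantee. Section~\ref{sec:alg} presents the algorithm and the main theorem (Theorem~\ref{thm:main}). Section~\ref{sec:lower} gives the lower bound and the resulting optimal trade-offs. The proofs are in the appendices.

\subsection{Related Work}

\paragraph{Differential Privacy.}
Our estimator is built on the binary tree mechanism of \citet{dwork2010} and \citet{chan2011}, which releases $k$ cumulative counts with maximum error $O(\ln^2k/\varepsilon)$. We sharpen its tail by a rejection step, in the spirit of the private selection method of \citet{liu2019}. \citet{bairaktari2026} and \citet{harrison2026} recently proved that the error $\ln^2k/\varepsilon$ is optimal, using decoders related to that of \citet{ghazi2023}. We need a version of their bound for the average error of one-sided estimates (Lemma~\ref{lem:tree}). Our proof adapts their method: the tree potential appears in both papers, and the four-ary tree with a uniformly random input is as in \citet{harrison2026}.

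\paragraph{Algorithmic Fairness.}
\citet{chzhen2020} and \citet{legouic2020} characterized the optimal regressor under exact parity by a Wasserstein barycenter. Non-private finite-sample analyses of post-processing also include \citet{chzhen2022}, \citet{chzhen2024} and \citet{fukuchi2025}. Explicit solutions are known when parity is relaxed in Wasserstein or total variation distance \citep{chzhen2022,lince2026,wang2026}. The closest to ours is the rank-by-rank clipping rule of \citet{wang2026} for $W_\infty$ constraints. The Kolmogorov--Smirnov constraint studied here differs in that it couples different ranks. Loosening an empirical constraint by its estimation error is standard \citep[e.g.,][]{agarwal2019}, although it ordinarily leaves an estimation term in the risk. Leaving a random fraction of the inputs untouched is the random repair of \citet{gordaliza2019}.

\paragraph{Fairness and Privacy.}
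Most work on the two requirements together concerns classification, from \citet{jagielski2019} to \citet{say2025} and \citet{xue2026}. There, parity constrains a fixed number of probabilities, whereas in regression it constrains a whole distribution function. The closest work is \citet{xian2024}, whose setting we adopt.

\section{Preliminaries}\label{sec:prelim}

Let $\mu$ be the distribution of features $X$, a group $A\in\calA$, and a response $Y\in[0,1]$. Write $m=|\calA|\ge2$, $w_a=\Pr(A=a)>0$, $\wmin=\min_aw_a$, and $\E_a=\E[\,\cdot\mid A=a]$. Regressors take $(x,a)$ as input and may be randomized. The risk is $R(f)=\E(f(X,A)-Y)^2$. With $f^*(x,a)=\E[Y\mid X=x,A=a]$, we have $R(f)-R(f^*)=\E(f-f^*)^2$; we omit the argument $(X,A)$ when it is clear. We write $t_+=\max(t,0)$, and $\proj_I$ for the projection onto an interval $I$.

\begin{definition}[Differential Privacy; \citealp{dwork2006}]
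An algorithm is $\varepsilon$-DP if replacing one record of its input changes the probability of every set of outputs by a factor of at most $e^\varepsilon$.
\end{definition}

\begin{definition}[Statistical Parity]
A regressor $f$ is $\alpha$-fair if
\[
\DSP(f):=\max_{a,a'}\sup_{t\in\RR}\bigl|\Pr(f\le t\mid A=a)-\Pr(f\le t\mid A=a')\bigr|\le\alpha .
\]
We denote by $\bar f^*_\alpha$ an $\alpha$-fair regressor of minimum risk.
\end{definition}

A post-processing algorithm receives a fixed deterministic regressor $f$ with values in $[0,1]$, and $n$ i.i.d.\ samples $(x_i,a_i)$. It returns a regressor $\bar f$. Both $R(\bar f)$ and $\DSP(\bar f)$ refer to the returned regressor on a fresh sample, and are not averaged over training.

The main theorem of \citet{xian2024} gives an $\varepsilon$-DP algorithm for which, with probability at least $1-\beta$ and for $n=\Omega(\ln(m/\beta)/\wmin)$,
\begin{align}
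R(\bar f)-R(\bar f^*_\alpha)&\le O\Bigl(\sqrt{\tfrac{km}{n}\ln\tfrac{km}\beta}+\tfrac{km}{n\varepsilon}\ln\tfrac{km}\beta\Bigr)+\tfrac8k+5\,\E|f-f^*|,\label{eq:old.risk}\\
\DSP(\bar f)&\le\alpha+O\Bigl(\sqrt{\tfrac{k}{n\wmin}\ln\tfrac{km}\beta}+\tfrac{\sqrt k}{n\wmin\varepsilon}\ln\tfrac{km}\beta\Bigr).\label{eq:old.fair}
\end{align}

\section{Fair and Private Post-Processing by Clipping}\label{sec:alg}

We first solve the problem for known distributions. We then explain how to use the solution when only confidence bands are available, and how to obtain the bands privately.

\subsection{Approximate Statistical Parity in Closed Form}

Let $Z\in[0,1]$ be the output of a deterministic regressor. Let $F_a$ be its CDF in group $a$, and $Q_a(u)=\min\{t:F_a(t)\ge u\}$, $u\in(0,1]$, its quantile function. With $\tau$ independent and uniform on $(0,1)$, the \emph{rank} of $Z$ is
\[
U=(1-\tau)F_A(Z^-)+\tau F_A(Z).
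\]
Given $A=a$, the rank is uniform and $Z=Q_a(U)$ almost surely \citep{ruschendorf2009}.

Fix $\alpha\in[0,1]$ and weights $\omega_a>0$. For $0<u\le1-\alpha$, let
\begin{equation}\label{eq:phi}
\Phi_u(y)=\sum_{a}\omega_a\Bigl[(Q_a(u)-y)_+^2+(y-Q_a(u+\alpha))_+^2\Bigr].
\end{equation}
The \emph{cutoff} $c(u)$ is the smallest minimizer of $\Phi_u$ on $[0,1]$. We set $c(u)=0$ for $u\le0$ and $c(u)=1$ for $u>1-\alpha$.

\begin{theorem}\label{thm:closed}
The cutoff function is nondecreasing, and
\[
\min_{f':\,\DSP(f')\le\alpha}\ \sum_a\omega_a\E_a(f'-Z)^2=\int_0^{1-\alpha}\Phi_u(c(u))\,du .
\]
The minimum is attained by $\proj_{[c(U-\alpha),\,c(U)]}(Z)$.
\end{theorem}

Taking $Z=f^*$ and $\omega=w$ gives $\bar f^*_\alpha$, which we may therefore take to have values in $[0,1]$. For $\alpha=0$, the cutoff is the weighted mean of the $Q_a(u)$, and we recover the known barycenter formula.

\subsection{Conservative Clipping with Confidence Bands}

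Suppose each $F_a$ is known up to a uniform error $\rho$. Then every rank is known up to $\rho$. Because $c$ is monotone in the quantile functions, it is known up to a shift of its argument by $\rho$. Widening the estimated interval by $2\rho$ in rank on each side thus gives an interval that contains the ideal one. Clipping to it moves every prediction at most as far as the ideal rule does, and costs $O(\rho)$ in fairness.

The weights $w_a$ are also unknown. A relative error $\rho$ in them can inflate the cost by a factor $(1+\rho)/(1-\rho)$. We cancel this factor by skipping the clipping with probability $2\rho$.

\subsection{Privacy via Discretization and Private CDF Estimation}

Let $v_j=(j-\frac12)/k$ for $j\in[k]$, and let $h$ round to the nearest $v_j$. From now on $Z=h(f(X,A))$. Set
\begin{equation}\label{eq:params}
d=\lceil\log_2k\rceil+1,\qquad L=\ln\frac{6m}\beta,\qquad M=\frac{16d^2+4L}{\varepsilon},\qquad
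\Gamma=6\sqrt{\frac{L}{n\wmin}}+\frac{8M}{n\wmin}.
\end{equation}
Each point of $[2^{d-1}]$ lies in $d$ dyadic intervals, and each prefix $[j]$ is a disjoint union of at most $d$ of them. Fix these decompositions. For a vector $\zeta$ indexed by dyadic intervals, let $(P\zeta)(j)$ be the sum of its entries over the decomposition of $[j]$, for $j\in[k]$.

\begin{algorithm}[t]
\caption{Private Conservative Clipping}\label{alg:main}
\begin{algorithmic}[1]
\Require regressor $f$, samples $(x_i,a_i)_{i\in[n]}$, parameters $k,\alpha,\varepsilon,\beta$
\For{$a\in\calA$}
  \State $N_a(j)\gets|\{i:a_i=a,\ h(f(x_i,a_i))\le v_j\}|$ for $j\in[k]$
  \State Draw $\zeta_a$ with i.i.d.\ $\mathrm{Laplace}(0,4d/\varepsilon)$ entries\label{ln:draw}
  \State Accept with probability $\exp\bigl(-(\frac\varepsilon4\|P\zeta_a\|_\infty-4d^2)_+\bigr)$; otherwise go to line~\ref{ln:draw}
  \State $\widetilde N_a\gets N_a+P\zeta_a$ and $\tilde n_a\gets\widetilde N_a(k)$
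\EndFor
\State $\tilde n\gets\min_a\tilde n_a$ and $\rho\gets3\sqrt{L/\tilde n}+2M/\tilde n$ \Comment{$\rho=\infty$ if $\tilde n\le0$}
\If{$\rho>1/2$} \Return $h\circ f$ \EndIf
\State $\widetilde F_a(v_j)\gets\proj_{[0,1]}\bigl(\max_{l\le j}\widetilde N_a(l)/\tilde n_a\bigr)$ for all $a,j$ \Comment{a CDF; $\widetilde F_a(v_0):=0$}
\State Let $\tilde c$ be the cutoff function for the CDFs $\widetilde F_a$, weights $\tilde n_a$, and tolerance $\alpha$
\State \Return the regressor $\bar f$ defined in \eqref{eq:fbar}
\end{algorithmic}
\end{algorithm}

\paragraph{Step 1 \textnormal{(Build the Bands)}.}
Algorithm~\ref{alg:main} adds tree noise to the cumulative counts and computes a radius $\rho$ from the noisy group sizes. The rejection step makes $d^2$ and $L$ enter $M$ additively. The usual tail bound for the tree mechanism would contain the product $dL$.

\begin{theorem}\label{thm:bands}
Algorithm~\ref{alg:main} is $\varepsilon$-DP. With probability at least $1-\beta$, both of the following hold.
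\begin{enumerate}
\item[(i)] If $\rho\le1/2$, then $\|\widetilde F_a-F_a\|_\infty\le\rho$ and $|nw_a-\tilde n_a|\le\rho\tilde n_a$ for all $a$.
\item[(ii)] If $\Gamma\le1/2$, then $\rho\le\Gamma$.
\end{enumerate}
\end{theorem}

\paragraph{Step 2 \textnormal{(Clip)}.}
On input $(x,a)$ with $h(f(x,a))=v_j$, draw $\tau$ uniformly from $(0,1)$ and form the estimated rank $\widetilde U=(1-\tau)\widetilde F_a(v_{j-1})+\tau\widetilde F_a(v_j)$. Using an independent coin, output
\begin{equation}\label{eq:fbar}
\bar f(x,a)=\begin{cases}
v_j&\text{with probability }2\rho,\\
\proj_{[\tilde c(\widetilde U-\alpha-2\rho),\ \tilde c(\widetilde U+2\rho)]}(v_j)&\text{otherwise.}
\end{cases}
\end{equation}
No linear program is needed. Apart from calls to $f$, training takes expected time $O(n+mkd)$. A prediction takes $O(m\log(mk))$ time, for finding $O(m)$ quantiles and minimizing two piecewise quadratics.

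\subsection{Statistical Analysis}

\begin{theorem}\label{thm:main}
For all $\mu$, $f$, $n,k\ge1$, $\alpha\in[0,1]$, $\varepsilon>0$ and $\beta\in(0,1)$, the output of Algorithm~\ref{alg:main} satisfies, with probability at least $1-\beta$,
\begin{align*}
R(\bar f)-R(\bar f^*_\alpha)&\le\frac1k+2\,\E|f-f^*|,\\
\DSP(\bar f)&\le\alpha+8\Gamma=\alpha+O\Biggl(\sqrt{\frac{\ln(m/\beta)}{n\wmin}}+\frac{\ln^2k+\ln(m/\beta)}{n\wmin\varepsilon}\Biggr).
\end{align*}
\end{theorem}

Compared with \eqref{eq:old.risk}, the sampling and privacy terms are gone. This is possible because $\bar f$, like the regressor of \citet{xian2024}, may be slightly less fair than its comparator. The allowance it uses is nevertheless of smaller order than in \eqref{eq:old.fair}: the sampling term no longer depends on $k$, and the privacy term depends on it only through $\ln^2k$.

If $\alpha$ must not be exceeded, one can run the algorithm with a smaller tolerance. The next lemma bounds the price.

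\begin{lemma}\label{lem:lip}
For $0\le\alpha'\le\alpha\le1$, we have $R(\bar f^*_{\alpha'})\le R(\bar f^*_\alpha)+3(\alpha-\alpha')$.
\end{lemma}

Thus, when $\alpha\ge8\Gamma$, running with tolerance $\alpha-8\Gamma$ gives $\DSP(\bar f)\le\alpha$ and adds at most $24\Gamma$ to the risk bound.

\section{Optimal Error-Privacy-Fairness Trade-Offs}\label{sec:lower}

To separate the cost of post-processing from that of pre-training, we now give the algorithm $f=f^*$. Fix $n,\varepsilon,\alpha,\beta$ and the weights $w_a$, all known to the algorithm. For $\eta>0$ and $\gamma\ge0$, call $\bar f$ \emph{$(\eta,\gamma)$-good} if
\[
R(\bar f)\le R(\bar f^*_\alpha)+\eta\qquad\text{and}\qquad\DSP(\bar f)\le\alpha+\gamma .
\]
Call $(\eta,\gamma)$ \emph{attainable} if some $\varepsilon$-DP algorithm returns an $(\eta,\gamma)$-good regressor with probability at least $1-\beta$, for every $\mu$ with these weights. The algorithm may return any randomized real-valued regressor.

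\begin{theorem}\label{thm:lower}
There is a universal constant $\kappa>0$ with the following property. Let $\alpha\le1/2$ and $\beta\le1/20$. Suppose that $b\ge1$ of the groups have weight $w$ each, where $W:=bw\le1/2$. If $(\eta,\gamma)$ is attainable and $\eta\le\kappa W$, then, with $K=\min(W/\eta,\,nw\varepsilon)$,
\[
\gamma+\min\Bigl(\alpha,\frac\eta W\Bigr)\ge\kappa\min\Biggl\{1,\ \sqrt{\frac{\ln(b/\beta)}{nw}}+\frac{\ln^2(1+K)+\ln(b/\beta)}{nw\varepsilon}\Biggr\}.
\]
\end{theorem}

The hard instances have $Y=X$, so labeled samples would not help. Together, the upper and lower bounds give the following.

\begin{corollary}\label{cor:tight}
Let $\alpha\le1/2$ and $\beta\le1/20$. The constants $\kappa',C>0$ below, and those hidden in $\Theta$, are universal.
\begin{enumerate}
\item[(a)] Let all $w_a=1/m$, and let $m/(n\varepsilon)\le\eta\le\kappa'$. Put
\[
\Psi=\min\Biggl\{1,\ \sqrt{\frac mn\ln\frac m\beta}+\frac m{n\varepsilon}\Bigl(\ln^2\frac1\eta+\ln\frac m\beta\Bigr)\Biggr\}.
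\]
Then $(\eta,\gamma)$ is attainable if $\gamma+\min(\alpha,\eta)\ge C\Psi$, and only if $\gamma+\min(\alpha,\eta)\ge\kappa'\Psi$.
\item[(b)] Let all $w_a=1/m$. The infimum of the $t$ for which $(t,t)$ is attainable is
\[
\Theta\Biggl(\min\Biggl\{1,\ \sqrt{\frac mn\ln\frac m\beta}+\frac m{n\varepsilon}\Bigl(\ln^2\Bigl(1+\frac{n\varepsilon}m\Bigr)+\ln\frac m\beta\Bigr)\Biggr\}\Biggr).
\]
\item[(c)] Let the weights be arbitrary, $\alpha=0$, $\beta\le1/m$, and $1/(n\wmin\varepsilon)\le\eta\le\kappa'\wmin^2$. The infimum of the $\gamma$ for which $(\eta,\gamma)$ is attainable is $\Theta(\min\{1,\Gamma\})$, where $k=\lceil1/\eta\rceil$.
\end{enumerate}
\end{corollary}

In the setting of (b), the bounds \eqref{eq:old.risk} and \eqref{eq:old.fair} give $\widetilde O((m/n)^{1/3}+(m/(n\varepsilon))^{1/2})$. Part (a) shows how much of their trade-off in the number of bins is intrinsic. When exact parity is the target, every private algorithm with excess risk $\eta$ has a privacy term in its fairness violation that grows as $\ln^2(1/\eta)$, and no faster growth is necessary.

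\section{Conclusion and Future Work}

Clipping to intervals derived from private confidence bands gives a post-processor whose risk bound has no estimation term, and whose rates are optimal in the regimes of Corollary~\ref{cor:tight}. The bounds do not match everywhere. In particular, gaps remain when $\eta$ is superpolynomially small in $n\wmin\varepsilon$, and when very unequal weights are combined with $\alpha>0$ or large $\eta$. Sharp rates under approximate differential privacy, and for regressors that do not see $A$, are also left open.

\section*{Broader Impacts}

The results are theoretical, and we have not evaluated the algorithm on data. Its constants are not optimized. When a group is too small for a useful band, it returns the discretized regressor without correction. The radius $\rho$ is covered by the privacy guarantee and should be inspected before deployment.

\appendix

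\section{The Optimal Approximately Fair Regressor}

We begin with a sufficient condition for fairness, which is used for both the ideal rule and the private one.

\begin{lemma}\label{lem:sandwich}
Let $g:\RR\to\RR$ be nondecreasing, let $s,s'\ge0$, and let $U$ be uniform on $(0,1)$ given $A$. If $g(U-s)\le f'(X,A)\le g(U+s')$ almost surely, then $\DSP(f')\le s+s'$.
\end{lemma}

\begin{proof}
For every $a$ and $t$,
\[
\Pr(g(U+s')\le t)\le\Pr(f'\le t\mid A=a)\le\Pr(g(U-s)\le t).
\]
The outer terms do not depend on $a$. They differ by at most the total variation distance between $U+s'$ and $U-s$, which is at most $s+s'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:closed}]
The function $\Phi_u$ is convex and continuously differentiable, with $\Phi_u'(0)\le0\le\Phi_u'(1)$. Hence, for $0<u\le1-\alpha$,
\begin{equation}\label{eq:cutoff}
c(u)=\min\Bigl\{y\in[0,1]:\sum_a\omega_a(y-Q_a(u+\alpha))_+\ge\sum_a\omega_a(Q_a(u)-y)_+\Bigr\}.
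\end{equation}
Increasing any of the numbers $Q_a(u)$ or $Q_a(u+\alpha)$ shrinks this set. So $c(u)$ is nondecreasing in each of them, and therefore in $u$.

\paragraph{Attainment.}
The stated rule is $\alpha$-fair by Lemma~\ref{lem:sandwich}. In group $a$, its squared distance to $Z$ is
\[
(Q_a(U)-c(U))_+^2+(c(U-\alpha)-Q_a(U))_+^2 .
\]
The first term vanishes for $U>1-\alpha$ and the second for $U\le\alpha$. Substitute $u=U$ in the first and $u=U-\alpha$ in the second. The weighted cost is then $\int_0^{1-\alpha}\Phi_u(c(u))\,du$.

\paragraph{Optimality.}
Let $f'$ be $\alpha$-fair. Projecting onto $[0,1]$ increases neither $\DSP$ nor the cost, so assume $f'\in[0,1]$. Let $\bar Q_a$ be its quantile function in group $a$, and let $0<u\le1-\alpha$. At the point $\bar Q_{a'}(u+\alpha)$, the CDF of $f'$ in group $a'$ is at least $u+\alpha$, so its CDF in any group $a$ is at least $u$. Thus $\bar Q_a(u)\le\bar Q_{a'}(u+\alpha)$. With $y(u)=\max_a\bar Q_a(u)$, we get
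\[
\bar Q_a(u)\le y(u)\le\bar Q_a(u+\alpha)\qquad\text{for all }a.
\]
Among all couplings of two distributions on the line, the quantile coupling minimizes the squared cost \citep[Proposition~2.17]{santambrogio2015}. Therefore
\begin{align*}
\E_a(f'-Z)^2&\ge\int_0^1(Q_a-\bar Q_a)_+^2+\int_0^1(\bar Q_a-Q_a)_+^2\\
&\ge\int_0^{1-\alpha}\Bigl[(Q_a(u)-y(u))_+^2+(y(u)-Q_a(u+\alpha))_+^2\Bigr]du .
\end{align*}
Multiply by $\omega_a$, sum over $a$, and use $\Phi_u(y(u))\ge\Phi_u(c(u))$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lip}]
Apply Theorem~\ref{thm:closed} with $Z=f^*$ and $\omega=w$, at both tolerances. For $u\le1-\alpha$ and $y\in[0,1]$, replacing $\alpha$ by $\alpha'$ increases $\Phi_u(y)$ by at most $2\sum_aw_a(Q_a(u+\alpha)-Q_a(u+\alpha'))$. Moreover,
\[
\int_0^{1-\alpha}\bigl(Q_a(u+\alpha)-Q_a(u+\alpha')\bigr)du=\int_{1-\alpha+\alpha'}^1Q_a-\int_{\alpha'}^{\alpha}Q_a\le\alpha-\alpha'.
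\]
On the additional range $1-\alpha<u\le1-\alpha'$ the integrand is at most $1$, because for each $a$ at most one of the two terms in \eqref{eq:phi} is nonzero.
\end{proof}

\section{Proofs for Section~\ref{sec:alg}}

\begin{proof}[Proof of Theorem~\ref{thm:bands}]
The accepted vectors $\zeta_a$ are independent, with density proportional to
\[
\exp\Bigl(-\frac{\varepsilon}{4d}\|\zeta\|_1-\Bigl(\frac\varepsilon4\|P\zeta\|_\infty-4d^2\Bigr)_+\Bigr).
\]

\paragraph{Privacy.}
Let $t_a$ be the vector of counts of group $a$ in the dyadic intervals, so that $\widetilde N_a=P(t_a+\zeta_a)$. Inserting or deleting a record shifts a single $t_a$ by a vector $z$ with $\|z\|_1=d$ and $\|Pz\|_\infty\le1$. This changes the log-density of $(t_a+\zeta_a)_a$ by at most $\varepsilon/4+\varepsilon/4$ at every point. A replacement consists of two such operations, so $(\widetilde N_a)_a$ is $\varepsilon$-DP. The algorithm makes no other use of the samples.

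\paragraph{Concentration.}
A Laplace variable $\zeta$ of scale $s=4d/\varepsilon$ has $\E e^{\zeta/(2s)}=4/3$. For one draw on line~\ref{ln:draw}, Markov's inequality and $2k\le2^d$ give
\[
\Pr\bigl(\|P\zeta_a\|_\infty>16d^2/\varepsilon\bigr)\le2k(4/3)^de^{-2d}\le\bigl(8/(3e^2)\bigr)^d\le1/2 .
\]
So each draw is accepted with probability at least $1/2$. A draw with $\|P\zeta_a\|_\infty>M$ is accepted with probability at most $e^{-L}$. Hence, except with probability $2e^{-L}$,
\begin{equation}\label{eq:e1}
\|\widetilde N_a-N_a\|_\infty\le M .
\end{equation}

Let $n_a=N_a(k)$. By the DKW inequality \citep{massart1990}, the empirical CDF of $r$ samples has uniform error above $t$ with probability at most $2e^{-2rt^2}$. Conditioning on $n_a$, we get, except with probability $2e^{-L}$,
\begin{equation}\label{eq:e2}
\max_j|N_a(j)-n_aF_a(v_j)|\le\sqrt{n_aL/2}.
\end{equation}

Finally, $n_a$ is binomial with mean $\bar n=nw_a$. The Chernoff exponent for either tail at $x$ is $x\ln(x/\bar n)-x+\bar n$. This is at least $(\sqrt x-\sqrt{\bar n})^2$, because $\ln(x/\bar n)\ge2(1-\sqrt{\bar n/x})$. So, except with probability $2e^{-L}$,
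\begin{equation}\label{eq:e3}
|\sqrt{n_a}-\sqrt{nw_a}|\le\sqrt L .
\end{equation}
All three bounds hold for all $a$ with probability at least $1-6me^{-L}=1-\beta$. Assume that they do.

\paragraph{Part (i).}
If $\rho\le1/2$, then $L\le\tilde n_a/36$ and $M\le\tilde n_a/4$, so $n_a\le5\tilde n_a/4$. Also, $\rho\tilde n_a\ge3\sqrt{\tilde n_aL}+2M$. By \eqref{eq:e1}--\eqref{eq:e3},
\begin{align*}
|\widetilde N_a(j)-\tilde n_aF_a(v_j)|&\le2M+\sqrt{n_aL/2}\le\rho\tilde n_a,\\
|\tilde n_a-nw_a|&\le M+2\sqrt{n_aL}+L\le\rho\tilde n_a .
\end{align*}
Taking running maxima and projecting onto $[0,1]$ do not increase the uniform distance to a CDF. This proves (i).

\paragraph{Part (ii).}
If $\Gamma\le1/2$, then $L\le n\wmin/144$ and $M\le n\wmin/16$. By \eqref{eq:e1} and \eqref{eq:e3}, $\tilde n_a\ge(11/12)^2nw_a-M\ge n\wmin/4$ for all $a$. Hence $\rho\le\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
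Fix samples and training noise for which (i) and (ii) of Theorem~\ref{thm:bands} hold. Expectations below are over a fresh point and the randomness used in prediction.

Suppose first that $\rho\le1/2$. Let $c$ be the cutoff function for the \emph{true} CDFs $F_a$ of $Z$ and the \emph{estimated} weights $\tilde n_a$. Let $\widetilde Q_a$ be the quantile function of $\widetilde F_a$. By (i), $Q_a(u)\le\widetilde Q_a(u+\rho)$ for $0<u\le1-\rho$. The monotonicity of \eqref{eq:cutoff} then gives $c(u)\le\tilde c(u+\rho)$ whenever $0<u\le1-\alpha-\rho$. For all other $u$ the same inequality holds because its left side is $0$ or its right side is $1$. Exchanging the roles of $F_a$ and $\widetilde F_a$, we obtain
\begin{equation}\label{eq:shift}
\tilde c(u-\rho)\le c(u)\le\tilde c(u+\rho)\qquad\text{for all }u\in\RR .
\end{equation}
Define the true rank $U$ with the same $\tau$ as $\widetilde U$, so that $|U-\widetilde U|\le\rho$. Let $\tilde I$ be the interval in \eqref{eq:fbar}. By \eqref{eq:shift},
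\begin{equation}\label{eq:nest}
I:=[c(U-\alpha),\,c(U)]\ \subseteq\ \tilde I\ \subseteq\ [\tilde c(U-\alpha-3\rho),\,\tilde c(U+3\rho)] .
\end{equation}

\paragraph{Error Bound.}
We have
\begin{align*}
n\,\E(\bar f-Z)^2
&\le(1-2\rho)\sum_anw_a\,\E_a(\proj_I(Z)-Z)^2\\
&\le(1-2\rho)(1+\rho)\sum_a\tilde n_a\,\E_a(\proj_I(Z)-Z)^2\\
&\le(1-\rho)\sum_a\tilde n_a\,\E_a(\bar f^*_\alpha-Z)^2\\
&\le n\,\E(\bar f^*_\alpha-Z)^2 .
\end{align*}
Line 1 uses the first inclusion in \eqref{eq:nest}. Lines 2 and 4 use (i). Line 3 uses Theorem~\ref{thm:closed}, since $\bar f^*_\alpha$ is $\alpha$-fair. The conclusion $\E(\bar f-Z)^2\le\E(\bar f^*_\alpha-Z)^2$ also holds when $\rho>1/2$, because then $\bar f=Z$. In both cases,
\begin{align*}
R(\bar f)-R(\bar f^*_\alpha)
&=\E(\bar f-Z)^2-\E(\bar f^*_\alpha-Z)^2+2\,\E\bigl[(\bar f-\bar f^*_\alpha)(Z-f^*)\bigr]\\
&\le2\,\E|Z-f^*|\le\frac1k+2\,\E|f-f^*|,
\end{align*}
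where we used $|\bar f-\bar f^*_\alpha|\le1$ and $|Z-f|\le1/(2k)$.

\paragraph{Fairness Guarantee.}
If $\Gamma>1/2$ there is nothing to prove. Otherwise $\rho\le\Gamma\le1/2$ by (ii). The second inclusion in \eqref{eq:nest} and Lemma~\ref{lem:sandwich} show that $\proj_{\tilde I}(Z)$ is $(\alpha+6\rho)$-fair. The coin in \eqref{eq:fbar} has the same bias in every group, so
\[
\DSP(\bar f)\le(1-2\rho)(\alpha+6\rho)+2\rho\le\alpha+8\Gamma.\qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}

We describe the hard instances, prove three lemmas, and then prove Theorem~\ref{thm:lower} and Corollary~\ref{cor:tight}. Let $B$ be the set of $b$ groups in Theorem~\ref{thm:lower}, and write
\[
\eta'=\eta/W,\qquad\xi=\gamma+\min(\alpha,\eta'),\qquad\nu=nw\varepsilon .
\]

Let $T(v)=3/8+v/4$. Put $\sigma_a=(1-W)/8$ for $a\in B$, and $\sigma_a=-W/8$ for $a\notin B$. Fix $0<\lambda\le1/2$. A \emph{perturbation} $D$ assigns to each $a\in B$ a piecewise linear, $\lambda$-Lipschitz function $D_a$ on $[0,1]$ with $D_a(0)=D_a(1)=0$. We set $D_a=0$ for $a\notin B$, and write $\dot D_a$ for the derivative. Under $\mu_D$, the group $A$ has the given weights, $Y=X$, and given $A=a$:
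\begin{itemize}
\item with probability $\alpha$, $X$ is at an atom, located at $0$ if $a\in B$ and at $1$ otherwise;
\item with probability $1-\alpha$, $X=T(V)-\sigma_a$, where $V\in[0,1]$ has CDF $v+D_a(v)$.
\end{itemize}
The density of $V$ is at least $1/2$. The Bayes regressor is $f^*(x,a)=x$ for every $D$, so it reveals nothing about $D$. The atoms serve to use up the tolerance $\alpha$.

The first lemma turns a good regressor into narrow upper bounds on the $D_a$.

\begin{lemma}\label{lem:envelope}
There are a universal constant $C_1\ge1$ and a map $\bar f\mapsto(\widehat D_a)_{a\in B}$, depending on $\alpha,\gamma,\lambda$ and the weights but not on $D$, with the following property. If $\bar f$ is $(\eta,\gamma)$-good for $\mu_D$, then $\widehat D_a\ge D_a$ on $[0,1]$ for all $a\in B$, and
\[
\avg\int_0^1(\widehat D_a-D_a)\le\Lambda:=C_1\Bigl(\xi+\lambda^2+\lambda(\eta'+\gamma+\lambda^2)^{1/3}\Bigr).
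\]
\end{lemma}

\begin{proof}
Let $\bar Y=\bar f(X,A)$. For $a\in B$, let $G_a$ and $G^0_a$ be the CDFs of $\bar Y$ given $A=a$ under $\mu_D$ and $\mu_0$, respectively. Let $G_+$ be its CDF given $A\notin B$. Define
\begin{align*}
e_a&=\int_0^1\E\bigl(\bar f(T(v)-\sigma_a,a)-T(v)\bigr)^2dv,\\
\widehat D_a(v)&=\frac{\alpha+\gamma+G_+(T(v))-G^0_a(T(v))}{1-\alpha}+8\lambda e_a^{1/3},
\end{align*}
with $\widehat D_a=0$ if $e_a=\infty$. None of $G_+$, $G_a^0$ and $e_a$ depends on $D$.

Now suppose $\bar f$ is good. Since $G_+$ is a mixture of group CDFs, the slack $s_a=\alpha+\gamma+G_+-G_a$ satisfies
\begin{equation}\label{eq:slack}
0\le s_a\le2(\alpha+\gamma).
\end{equation}

\paragraph{Small Risk Forces Small Slack.}
Let $\psi=\proj_{[1/4,3/4]}$. Let $Y^\circ$ equal $X$ on the atoms and $T(V)$ elsewhere. We claim that for every $y\in\RR$,
\begin{equation}\label{eq:dual}
(y-X)^2-(Y^\circ-X)^2\ge2\sigma_A\bigl(\psi(y)-\psi(Y^\circ)\bigr)+\tfrac12(y-Y^\circ)^2 .
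\end{equation}
Off the atoms, put $t=T(V)\in[3/8,5/8]$. The left side equals $(y-t)^2+2\sigma_A(y-t)$. The claim follows from $\psi(t)=t$, $|\sigma_A|\le1/8$, and
\[
|y-\psi(y)|\le(|y-t|-1/8)_+\le2(y-t)^2 .
\]
On the atoms it follows from $|\psi(y)-\psi(X)|\le(|y-X|-1/4)_+\le(y-X)^2$.

Let $Y^\dagger$ equal $X$ on the atoms and $T(V+D_A(V))$ elsewhere. This is a function of $(X,A)$. It is $\alpha$-fair, because $V+D_a(V)$ is uniform in every group. It satisfies the identity
\[
(Y^\dagger-X)^2-(Y^\circ-X)^2=2\sigma_A\bigl(\psi(Y^\dagger)-\psi(Y^\circ)\bigr)+(Y^\dagger-Y^\circ)^2,
\]
and $\E(Y^\dagger-Y^\circ)^2\le W\lambda^2$. Subtract this identity from \eqref{eq:dual} at $y=\bar Y$ and take expectations. The risk of $\bar Y$ exceeds that of $Y^\dagger$ by at most $\eta$, so
\begin{equation}\label{eq:gap}
\eta+W\lambda^2\ge2\,\E\bigl[\sigma_A(\psi(\bar Y)-\psi(Y^\dagger))\bigr]+\tfrac12\E(\bar Y-Y^\circ)^2 .
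\end{equation}
Under a CDF $G$, the mean of $\psi$ is $3/4-\int_{1/4}^{3/4}G$. On $[1/4,3/4]$, the CDF of $Y^\dagger$ in a group of $B$ exceeds its CDF outside $B$ by exactly $\alpha$. So the first term on the right of \eqref{eq:gap} equals
\[
\frac{W(1-W)}4\cdot\avg\int_{1/4}^{3/4}(s_a-\gamma)\ \ge\ \frac W8\Bigl(\avg\int_{1/4}^{3/4}s_a-\gamma\Bigr).
\]
The second term is at least $\frac W8\cdot\avg e_a$, because $1-\alpha$ and the density of $V$ are both at least $1/2$. Thus
\begin{equation}\label{eq:small}
\avg\Bigl(e_a+\int_{1/4}^{3/4}s_a\Bigr)\le8\eta'+\gamma+8\lambda^2 .
\end{equation}
Changing variables, and taking the better of \eqref{eq:slack} and \eqref{eq:small}, we get
\begin{equation}\label{eq:mean.slack}
\avg\int_0^1s_a(T(v))\,dv\le32(\xi+\lambda^2).
\end{equation}

\paragraph{Recovering the Perturbation.}
Fix $a\in B$ and $v\in[0,1]$, and let $\phi(u)=\Pr\bigl(\bar f(T(u)-\sigma_a,a)\le T(v)\bigr)$. Then
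\[
G_a(T(v))-G^0_a(T(v))=(1-\alpha)\int_0^1\phi\,\dot D_a,\qquad D_a(v)=\int_0^1\one[u\le v]\,\dot D_a(u)\,du .
\]
If $|u-v|>r$, then $|\phi(u)-\one[u\le v]|$ is at most the probability that $\bar f(T(u)-\sigma_a,a)$ is at distance at least $r/4$ from $T(u)$. By Markov's inequality,
\[
\Bigl|\int_0^1\phi\,\dot D_a-D_a(v)\Bigr|\le\lambda\inf_{r>0}\Bigl(2r+\frac{16e_a}{r^2}\Bigr)\le8\lambda e_a^{1/3}.
\]
Since $\widehat D_a(v)=s_a(T(v))/(1-\alpha)+\int_0^1\phi\,\dot D_a+8\lambda e_a^{1/3}$, it follows that
\[
0\le\widehat D_a(v)-D_a(v)\le2s_a(T(v))+16\lambda e_a^{1/3}.
\]
Integrate over $v$ and average over $a$. The lemma follows from \eqref{eq:small}, \eqref{eq:mean.slack}, and the concavity of the cube root.
\end{proof}

The second lemma contains two standard changes of measure; part (a) is a variant of a lemma of \citet{karwa2018}. Write $\Pr_D$ for the distribution of the output of an $\varepsilon$-DP algorithm on $n$ samples from $\mu_D$.

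\begin{lemma}\label{lem:change}
Let the perturbations $D$ and $D'$ differ only in group $a$, and let $g=\dot D_a-\dot D'_a$. For every event $O$:
\begin{enumerate}
\item[(a)] if $\varepsilon\le1$, then $\Pr_D(O)\le\exp(\nu\|g\|_1)\Pr_{D'}(O)$;
\item[(b)] $\Pr_D(O)^2\le\exp(2nw\|g\|_2^2)\Pr_{D'}(O)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The total variation distance between $\mu_D$ and $\mu_{D'}$ is at most $t=w\|g\|_1/2$. Fix all records but one, and let $p(z)$ be the probability of $O$ when that record is $z$. Privacy gives $\sup p\le e^\varepsilon\inf p$, so
\[
\E_{\mu_D}p\le\E_{\mu_{D'}}p+t(\sup p-\inf p)\le\bigl(1+t(e^\varepsilon-1)\bigr)\E_{\mu_{D'}}p\le e^{2t\varepsilon}\,\E_{\mu_{D'}}p .
\]
Apply this to each of the $n$ records in turn.

(b) By Cauchy--Schwarz, $\Pr_D(O)^2\le(1+\chi^2(\mu_D\|\mu_{D'}))^n\Pr_{D'}(O)$. Here $\chi^2(\mu_D\|\mu_{D'})\le w\int g^2/(1+\dot D'_a)\le2w\|g\|_2^2$.
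\end{proof}

The third lemma is the one-sided version of the counting lower bounds of \citet{bairaktari2026} and \citet{harrison2026}. It follows their strategy, with the minimum over a subtree in the role of the potential. Write $(\Sigma x)_j=\sum_{i\le j}x_i$.

\begin{lemma}\label{lem:tree}
Let $q=4^H$ with $H\ge100$. Consider a randomized map from $x\in\{0,1\}^q$ to $y\in\RR^q$ such that flipping one bit of $x$ changes the probability of any event by a factor of at most $e^{H/256}$. For uniformly random $x$, the event
\[
\mathcal E=\Bigl\{\,r:=y-\Sigma x\ge0\ \text{ coordinatewise, and }\ \frac1q\sum_jr_j\le\frac H{256}\,\Bigr\}
\]
has probability less than $1/2$.
\end{lemma}

\begin{proof}
Identify $[q]$ with the leaves of a complete four-ary tree of height $H$. The children of a node $u$ are $u_1,\dots,u_4$ from left to right. For $z\in\RR^q$, let $z_u$ be the minimum of $z$ over the leaves below $u$.

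Given $z$, mark one child of each internal node $u$: mark $u_4$ if $z_{u_3}-z_{u_1}>1/2$, and mark $u_2$ otherwise. Let $\mathcal L(z)$ be the set of leaves whose path from the root contains at most $H/8$ marked nodes. For a uniform leaf the number of marked nodes is $\mathrm{Binomial}(H,1/4)$. By Hoeffding's inequality, $|\mathcal L(z)|\le qe^{-H/32}$ for every $z$.

Let $x^{(i)}$ be $x$ with bit $i$ flipped, and let $S$ be the number of $i$ such that $i\in\mathcal L(y-\Sigma x^{(i)})$. In the $i$th term of $\E S$, replace the input $x$ of the map by $x^{(i)}$, which is also uniform. This gives
\begin{equation}\label{eq:list}
\E S\le e^{H/256}\sum_i\Pr\bigl(i\in\mathcal L(y-\Sigma x)\bigr)\le qe^{-7H/256}.
\end{equation}

Now suppose $\mathcal E$ holds. Call an internal node $u$ \emph{flat} if $r_{u_l}<r_u+1/2$ for all four children. Along the path to a uniform leaf $i$, the value $r_u$ starts nonnegative, never decreases, and ends at $r_i$. At a node that is not flat, its expected increase is at least $1/8$. So the expected number of non-flat ancestors is at most $8\cdot H/256=H/32$. By Markov's inequality, all but at most $q/4$ leaves have at most $H/8$ non-flat ancestors.

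Take such a leaf $i$ with $x_i=1$, and let $z=y-\Sigma x^{(i)}$, so that $z_j=r_j+\one[j\ge i]$. Let $u$ be a flat ancestor of $i$. If $i$ is below $u_2$, then $z_{u_3}-z_{u_1}=r_{u_3}+1-r_{u_1}>1/2$, and $u_4$ is marked. If $i$ is below $u_4$, then $z_{u_3}-z_{u_1}=r_{u_3}-r_{u_1}<1/2$, and $u_2$ is marked. The children $u_1$ and $u_3$ are never marked. So the path to $i$ avoids the marked child at every flat ancestor, and $i\in\mathcal L(z)$.

Thus $S\ge\|x\|_1-q/4$ on $\mathcal E$. Since $\E\bigl|\|x\|_1-q/2\bigr|\le\sqrt q/2$, we get $\E S\ge\Pr(\mathcal E)\,q/4-\sqrt q/2$. With \eqref{eq:list}, this gives $\Pr(\mathcal E)\le4e^{-7H/256}+2^{1-H}<1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix an algorithm attaining $(\eta,\gamma)$, and let $\ell=\ln(b/\beta)\ge\ln20$. We prove two lower bounds on $\xi$.

\paragraph{The Terms in $\ell$.}
Choose a universal $\lambda_0\in(0,1/10]$ with $\lambda_0+(3\lambda_0)^{1/3}\le1/(64C_1)$. We take $\kappa\le\lambda_0$, so that $\eta'\le\lambda_0$. Set
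\[
\lambda=\lambda_0\min\bigl\{1,\ \max\bigl(\sqrt{\ell/(nw)},\ \ell/\nu\bigr)\bigr\}.
\]
For $\theta\subseteq B$, let $D_a(v)=\lambda\min(v,1-v)$ if $a\in\theta$, and $D_a=0$ otherwise. Write $\Pr_\theta$ for the resulting output distribution. Either $\lambda\le\lambda_0\sqrt{\ell/(nw)}$, or else $\varepsilon\le1$ and $\lambda\le\lambda_0\ell/\nu$. In both cases Lemma~\ref{lem:change} gives, for $a\in B\setminus\theta$ and every event $O$,
\begin{equation}\label{eq:neighbor}
\Pr\nolimits_{\theta\cup\{a\}}(O)\ge e^{-\ell/10}\Pr\nolimits_\theta(O)^2 .
\end{equation}

Suppose that $\Lambda\le\lambda/32$. Let $J=\{a\in B:\int_0^1\widehat D_a<\lambda/4\}$, which is a function of the output. If the output is good under $\theta$, Lemma~\ref{lem:envelope} shows that $J\cap\theta=\emptyset$ and that $J$ misses at most $b/8$ members of $B\setminus\theta$. Put $p_{\theta,a}=\Pr_\theta(J\cap\theta=\emptyset,\ a\in J)$, which is zero for $a\in\theta$. Then $\sum_ap_{\theta,a}\ge(1-\beta)(7b/8-|\theta|)$. So the average of $p_{\theta,a}$ over all pairs $(\theta,a)$ is at least $\frac{19}{20}\cdot\frac38>\frac13$.

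Under $\theta'$, the events $\{J\cap\theta'=\{a\}\}$ for $a\in\theta'$ are disjoint, and each implies that the output is not good. Writing $\theta'=\theta\cup\{a\}$ and using \eqref{eq:neighbor} and Jensen's inequality,
\[
\beta\ge2^{-b}\sum_\theta\sum_{a\in B\setminus\theta}\Pr\nolimits_{\theta\cup\{a\}}(J\cap\theta=\emptyset,\ a\in J)
\ge e^{-\ell/10}\,2^{-b}\sum_{\theta,a}p_{\theta,a}^2\ge e^{-\ell/10}\,\frac b9 .
\]
This says $e^{9\ell/10}\le9$, which contradicts $\ell\ge\ln20$. Hence $\Lambda>\lambda/32$.

If $\xi\le\lambda$, then $\gamma\le\lambda_0$, and so $\lambda^2+\lambda(\eta'+\gamma+\lambda^2)^{1/3}\le\lambda/(64C_1)$. Whether or not $\xi\le\lambda$, we conclude that
\begin{equation}\label{eq:first}
\xi\ge\frac{\lambda}{64C_1}=\Omega\Bigl(\min\Bigl\{1,\sqrt{\frac\ell{nw}}+\frac\ell\nu\Bigr\}\Bigr).
\end{equation}

\paragraph{The Term in $K$.}
Let $K_0$ be a sufficiently large universal constant. If $K\le K_0$, then $\ln^2(1+K)=O(\ell)$. If $\varepsilon>1$, then $\ln^2(1+K)/\nu=O(\nu^{-1/2})=O((nw)^{-1/2})$. In both cases \eqref{eq:first} proves the theorem. So assume $K>K_0$ and $\varepsilon\le1$.

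Let $q=4^H$ be the largest power of $4$ not exceeding $K^{1/8}$. Then $H=\Theta(\ln K)$ and $H\ge100$. Set $\delta=H/(512\nu)$, and now take $\lambda=4q\delta$. Since $\nu\ge K$, we have $\lambda\le K^{-1/2}\le1/2$.

For $x\in\{0,1\}^q$, let $D^x$ equal $\delta(\Sigma x)_j$ on $I_j=[\frac{2j-1}{4q},\frac{2j}{4q}]$ for $j\in[q]$, vanish at $0$ and $1$, and interpolate linearly elsewhere. This function is $\lambda$-Lipschitz. Flipping a bit of $x$ changes its derivative by $2\delta$ in $L^1$. Draw $x^a$ independently and uniformly for $a\in B$, and let $D_a=D^{x^a}$.

Suppose that $\Lambda\le H\delta/4096$. When the output is good, Lemma~\ref{lem:envelope} and Markov's inequality show that at least three quarters of the $a\in B$ satisfy
\begin{equation}\label{eq:typical}
\widehat D_a\ge D_a\qquad\text{and}\qquad\int_0^1(\widehat D_a-D_a)\le H\delta/1024 .
\end{equation}
So some fixed $a$ satisfies \eqref{eq:typical} with probability at least $\frac34\cdot\frac{19}{20}>\frac12$. For this $a$, consider the randomized map $x^a\mapsto y$ given by
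\[
y_j=\frac{4q}\delta\int_{I_j}\widehat D_a ,
\]
where the other strings, the samples and the algorithm's coins are internal randomness. By Lemma~\ref{lem:change}(a), flipping a bit changes probabilities by a factor of at most $e^{2\nu\delta}=e^{H/256}$. Since $y_j-(\Sigma x^a)_j=\frac{4q}\delta\int_{I_j}(\widehat D_a-D_a)$, condition \eqref{eq:typical} implies the event $\mathcal E$. This contradicts Lemma~\ref{lem:tree}. Hence $\Lambda>H\delta/4096$.

If $\xi\le H\delta$, then $\gamma\le H^2/K\le K^{-1/2}$. Also $\eta'\le1/K$ and $\lambda^2\le1/K$. So, for $K_0$ large,
\[
\lambda^2+\lambda(\eta'+\gamma+\lambda^2)^{1/3}\le3\lambda K^{-1/6}\le12\,\delta K^{-1/24}\le\frac{H\delta}{8192\,C_1}.
\]
Whether or not $\xi\le H\delta$, we conclude that $\xi\ge H\delta/(8192\,C_1)=\Omega(\ln^2(1+K)/\nu)$. Averaging this with \eqref{eq:first} proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
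For (a) and (b), we use Theorem~\ref{thm:lower} with $w=1/m$ and $b=\lfloor m/2\rfloor$. Then $W\in[1/3,1/2]$, $\ln(b/\beta)\ge\frac12\ln(m/\beta)$, and $\nu=n\varepsilon/m$.

(a) Necessity follows because $K\ge1/(3\eta)$ and $\min(\alpha,\eta/W)\le3\min(\alpha,\eta)$. For sufficiency, take $C\ge2$. If $\Psi=1$, then $\gamma\ge1$ and we may return $f^*$. Otherwise, run Algorithm~\ref{alg:main} with $k=\lceil2/\eta\rceil$ and tolerance $\alpha-\min(\alpha,\eta/6)$. By Theorem~\ref{thm:main} and Lemma~\ref{lem:lip}, with probability at least $1-\beta$ the risk is at most $R(\bar f^*_\alpha)+\eta$, and
\[
\DSP(\bar f)\le\alpha-\min(\alpha,\eta)/6+8\Gamma .
\]
This is at most $\alpha+\gamma$ once $\gamma+\min(\alpha,\eta)\ge48\Gamma$, and $\Gamma=O(\Psi)$.

(b) For the upper bound, either return $f^*$ or apply Theorem~\ref{thm:main} with $k=\lceil\nu\rceil$. For the lower bound, we may assume $t\le\kappa W$. Theorem~\ref{thm:lower} applies, and its left side is at most $4t$. If $W/t\ge\sqrt\nu$, then $\ln(1+K)\ge\frac12\ln(1+\nu)$ and we are done. Otherwise $t>W/\sqrt\nu=\Omega(\ln^2(1+\nu)/\nu)$, and Theorem~\ref{thm:lower} supplies the other two terms.

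(c) The upper bound is Theorem~\ref{thm:main}, together with $\DSP\le1$. For the lower bound, use Theorem~\ref{thm:lower} with $b=1$ and $w=\wmin\le1/2$. The assumptions give $K\ge\eta^{-1/2}$ and $\ln(1/\beta)\ge\frac12\ln(m/\beta)$.
\end{proof}

\end{document}
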